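# SHARP LOWER BOUNDS ON THE NUMBER OF ANALYTIC COMPONENTS OF A VECTOR CONTROL LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many components a vector control Lyapunov function in the sense of Karafyllis and Jiang must have when the components are simple functions and the gains are arbitrary. For every $k\ge2$ we give a planar polynomial system for which $k$ polynomial components suffice, while no smaller family of analytic, rational or piecewise polynomial components exists, whatever their degrees. For this system, linear or power gains fail with any number of such components. A related system of degree five with $O(\log k)$ states needs $k$ or $k+1$ such components. When disturbances are present, the least number of analytic components is unbounded in a one-parameter family of cubic systems in $\mathbb R^3$, and it is infinite at one end of the family. All the systems have one input and are globally stabilized by polynomial feedback. They are degenerate at the origin, and the lower bounds use the requirement, contained in the definition, that the feedback be regular there.

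## 1. Introduction

Since Bellman [6], the case for vector Lyapunov functions has been that several simple functions can do the work of one complicated function (see [13]). Karafyllis and Jiang [12] brought this idea to the Artstein–Sontag theorem. They proved that a Vector Robust Control Lyapunov Function (VRCLF), whose components are linked by nonlinear gains under cyclic small-gain conditions, yields a globally stabilizing feedback.

The converse result in [12] uses one component, which is an unspecified smooth function. The applications in [12] use $n$ components, namely $x_i^2/2$. One would like a converse result closer to the applications, with a moderate number of simple components, and with the difficulty moved into the gains, which are functions of one variable. The present work shows that there is no such result, even among systems that are known to have a VRCLF with polynomial components.

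i) For every $k\ge2$ there is a planar polynomial system whose least number of components is exactly $k$. This number is the same for polynomial, analytic, rational and piecewise polynomial components (Theorem 3.1).

ii) For the same classes of components and for systems of degree five, the least number can be finite and exponentially large in the dimension (Theorem 4.1).

iii) For analytic components and systems with disturbances, the least number has no bound in terms of the dimension and the degree (Theorem 5.1).

Earlier negative results are of two kinds. The first kind excludes a single Lyapunov function of a given class: polynomial or analytic [1,4,5,14,18], or continuous semialgebraic [10]. Rational functions remove the obstruction for homogeneous systems [2]. The second kind concerns switched linear systems and shows that the degree and the number of pieces of a Lyapunov function cannot both be bounded [3,15,16]. For those systems one polynomial of high degree always suffices [15]. Our bounds hold for all degrees at once, and they separate $k$ components from $k-1$. To our knowledge, no example was known in which some finite number of polynomial components suffices and two do not.

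The closest work in method is that of Gasanov [10], where the transfer map between rays of a planar focus is used to exclude semialgebraic Lyapunov functions. Our planar system does have a continuous semialgebraic Lyapunov function, and we use the transfer maps to count components. The construction was suggested by Moussu's degenerate center without an analytic first integral [17].

Section 2 recalls the notion of a VRCLF and relates it to invariant sets. Section 3 contains the planar result. Sections 4 and 5 treat large scale systems and systems with disturbances. Four auxiliary lemmas are proved in the Appendix.

**Notation and Terminology.**

* $\mathcal N_1$ is the set of continuous non-decreasing functions $\gamma:\mathbb R_+\to\mathbb R_+$ with $\gamma(0)=0$. The increasing and unbounded ones form $\mathcal K_\infty$.
* $L_fV=\nabla V\,f$ is the Lie derivative and $|x|$ is the Euclidean norm. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.
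* A continuous function $V:\mathbb R^n\to\mathbb R$ is of **class $\mathcal A$** if, for every polynomial curve $\pi$ with $\pi(0)=0$, the function $V(\pi(t))$ is given by a convergent power series in $t$ on some interval $[0,\varepsilon)$.

## 2. Background on Vector Control Lyapunov Functions

We work with systems of the form

$$\dot x=f(d,x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R,\ d\in D,\tag{2.1}$$

where $D$ is compact, $f$ and $g$ are polynomial, and $f(d,0)=0$. Given a feedback $\kappa$ and a function $V\in C^1$, we put
$$\dot V(x):=\max_{d\in D}\nabla V(x)\big(f(d,x)+g(x)\kappa(x)\big).$$

**Definition 2.1:** *The functions $V_1,\dots,V_l\in C^1(\mathbb R^n;\mathbb R_+)$ form a **local VRCLF** for (2.1) if there are gains $\gamma_{i,j}\in\mathcal N_1$ with $\gamma_{i,i}\equiv0$, a continuous positive definite function $\rho$, and a locally Lipschitz feedback $\kappa$ with $\kappa(0)=0$, such that:*

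**(V1)** *$\max_iV_i$ is positive definite and radially unbounded.*

**(V2)** *$(\gamma_{i_1,i_2}\circ\gamma_{i_2,i_3}\circ\dots\circ\gamma_{i_r,i_1})(s)<s$ for all $s>0$ and all distinct indices $i_1,\dots,i_r$, $r\ge2$.*

**(V3)** *For every $i$ and every $x$ in a neighborhood of the origin,*
$$\max_j\gamma_{i,j}(V_j(x))\le V_i(x)\quad\Longrightarrow\quad\dot V_i(x)\le-\rho(V_i(x)).\tag{2.2}$$

*They form a **global VRCLF** if (2.2) holds for all $x\in\mathbb R^n$.*

**Discussion and Explanations:**

**(a)** Conditions (V1)–(V3) are properties (i), (v) and (vi) of Definition 3.1 in [12]. Hence every VRCLF in the sense of [12] is a local VRCLF, for any control set and any choice of the auxiliary functions $\eta,W$ used there.

**(b)** A global VRCLF satisfies all of Definition 3.1 in [12] with $\eta\equiv-1$. Properties (iii) and (iv) are then void. Property (ii) says that the inequalities in (2.2) are pairwise solvable for the input, and $u=\kappa(x)$ solves them. The closed loop is robustly globally asymptotically stable by the small-gain theorem quoted in Section 2 of [12]. We prove lower bounds for local VRCLFs and upper bounds for global ones, so both apply to the notion in [12].

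**(c)** The class $\mathcal A$ contains every continuous function that is analytic at the origin. It is closed under sums, products, maxima and minima. It also contains every continuous function that is rational, with non-vanishing denominator, on each cell of a finite semialgebraic partition. Indeed, $\pi(t)$ stays in one cell for small $t>0$, and a rational function of $t$ that is bounded near $0$ is analytic there. Fractional powers such as $|x_1|^{4/3}$ are not of class $\mathcal A$.

**(d)** A lower bound needs some restriction on the components, since one smooth component suffices [12]. It also needs some degeneracy. If there are no disturbances and a $C^1$ feedback makes the linearization Hurwitz, then one quadratic form is a local VRCLF.

The next two lemmas are variants of known small-gain constructions (see [9,11]). Given $\sigma_1,\dots,\sigma_l\in\mathcal K_\infty$, we call the index $i$ **active** at $x$ if $\sigma_i^{-1}(V_i(x))=\max_j\sigma_j^{-1}(V_j(x))$.

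**Lemma 2.2:** *Let $V_1,\dots,V_l\in C^1(\mathbb R^n;\mathbb R_+)$ satisfy (V1), and let $\kappa$ be locally Lipschitz with $\kappa(0)=0$. If $\dot V_i(x)<0$ whenever $x\ne0$ and $i$ is active at $x$, then $V_1,\dots,V_l$ form a global VRCLF with feedback $\kappa$.*

**Lemma 2.3:** *Let $V_1,\dots,V_l$ be a local VRCLF. For $s>0$, let $c_i(s)$ be the largest of $s$ and the numbers $(\gamma_{i,i_1}\circ\dots\circ\gamma_{i_{r-1},i_r})(s)$ with $i,i_1,\dots,i_r$ distinct. Then the sets*
$$S_s:=\{x:\ V_i(x)\le c_i(s),\ i=1,\dots,l\}\tag{2.3}$$
*are compact neighborhoods of the origin, and they shrink to it as $s\to0$. For small $s$ they are forward invariant for the closed loop under every disturbance.*

## 3. A Planar System That Needs Exactly $k$ Components

Fix $k\ge2$, and put $q:=2k-2$ and $N:=24q+2$. Note that $N$ is even and is not a multiple of $3$. For $z=x_1+\mathrm ix_2=re^{\mathrm i\theta}$ define

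$$m:=\operatorname{Im}z^q,\quad p:=\operatorname{Re}z^q,\quad R:=r^N,\quad A:=\cos^2\theta,\quad\delta:=|\sin q\theta|=|m|r^{-q},$$

$$\mu:=6m^5+8Am^7,\qquad\Theta:=q\mu m+NR,\qquad\phi:=Rr^{-2}\delta^2+R^2.$$

Consider the system without disturbances

$$\dot z=r^2\big(-q\mu p+\mathrm i\Theta+\phi u\big)z.\tag{3.1}$$

Since $r^2A=x_1^2$ and $Rr^{-2}\delta^2=m^2r^{22q}$, this is a polynomial system in $(x_1,x_2)$ with integer coefficients. Its degree is $2N+3<96k$.

For $j=1,\dots,k$ put $\theta_j:=(j-1)\pi/q$ and $a_j:=\cos^2\theta_j$. The numbers $a_j$ are distinct, and they are all the values that $A$ takes on the lines $m=0$. Define

$$V_j:=m^6+a_jm^8+R\Big(1-\tfrac12(A-a_j)^4\Big),\qquad\sigma_j(s):=s^6+a_js^8.\tag{3.2}$$

Each $V_j$ is a positive definite, radially unbounded polynomial.

**Theorem 3.1:** *The following statements hold for system (3.1).*

**(i)** *For large $M>0$, the $k$ polynomials $V_j$ in (3.2) form a global VRCLF with feedback $u=-Mr^2$.*

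**(ii)** *Every local VRCLF with components of class $\mathcal A$ has at least $k$ components.*

**(iii)** *No local VRCLF with components of class $\mathcal A$, however many, has all its gains of the form $\gamma_{i,j}(s)=\alpha_{i,j}s^{\omega_{i,j}}$ for small $s$, where $\alpha_{i,j}\ge0$ and $\omega_{i,j}>0$. In particular, linear gains are impossible.*

The geometry behind the theorem is as follows. Near the origin, an orbit looks like a star with thin spikes along the lines $m=0$. If $|m|\approx s$ between the spikes, then the tip on the ray $\theta=\theta_j$ lies at $r^N\approx s^6+a_js^8$. The radii of two such tips are therefore related through a fractional power, and no function of class $\mathcal A$ can take equal values at both.

We record some identities. System (3.1) reads $\dot\theta=r^2\Theta$, $\dot r=r^3(-q\mu p+\phi u)$, and $\Theta>0$ for $z\neq0$. For $u=0$ we get

$$\dot m=qNr^2Rp,\qquad\dot R=-qNr^2R\mu p,\qquad\mu\dot m+\dot R=0.\tag{3.3}$$

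The function $G:=m^6+Am^8+R$ satisfies $r\,\partial_rG=\Theta$. Hence, along every nonzero solution and for every input,

$$\frac{dG}{d\theta}=m^8A'(\theta)+\phi u.\tag{3.4}$$

Two lemmas carry the estimates. The first gives the upper bound.

**Lemma 3.2:** *For large $M$, the feedback $u=-Mr^2$ gives $\dot V_j(z)\le-r^{3N+4}$ whenever $z\neq0$ and $j$ is active at $z$ for the functions (3.2).*

The second says that a regular feedback cannot change the relation between the tips.

**Lemma 3.3:** *Let $\kappa$ be locally Lipschitz near the origin, and let $i\ne j$. For small $r>0$, the solution of (3.1) with $u=\kappa(z)$ that starts at $re^{\mathrm i\theta_i}$ reaches, within one turn, a point $\tilde re^{\mathrm i\theta_j}$ with*
$$\tilde r=r+\Big(\frac{a_j-a_i}{N}+o(1)\Big)r^{1+N/3}\qquad(r\to0).\tag{3.5}$$

**Proof of Theorem 3.1:** Statement (i) follows from Lemmas 3.2 and 2.2.

Let $W_1,\dots,W_l$ be a local VRCLF with components of class $\mathcal A$, and let $S_s$ be its sets (2.3). For $j=1,\dots,k$, let $z_j=r_je^{\mathrm i\theta_j}$ be the point of $S_s$ farthest from the origin on the ray $\theta=\theta_j$. Then $r_j>0$, and $r_j\to0$ as $s\to0$. Since $z_j$ is a boundary point of $S_s$, there is an index $h(j)$ with

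$$W_{h(j)}(z_j)=c_{h(j)}(s)>0.\tag{3.6}$$

We restrict $s$ to a sequence tending to $0$ along which the indices $h(1),\dots,h(k)$ do not depend on $s$.

Let $i\neq j$. The solution from $z_i$ stays in $S_s$, so Lemma 3.3 gives
$$r_j\ge r_i+\Big(\frac{a_j-a_i}{N}+o(1)\Big)r_i^{1+N/3}.$$
The same inequality holds with $i$ and $j$ exchanged. The two inequalities first give $r_j/r_i\to1$, and then

$$r_j-r_i=\Big(\frac{a_j-a_i}{N}+o(1)\Big)r_i^{1+N/3}.\tag{3.7}$$

*Claim.* If $i\neq j$, there are no nonnegative functions $P,Q$ of class $\mathcal A$ with $P(0)=Q(0)=0$ and no $\omega>0$ such that $P(z_i)=Q(z_j)^\omega>0$ along the sequence.

Suppose that they exist. The power series of $P(re^{\mathrm i\theta_i})$ and $Q(re^{\mathrm i\theta_j})$ vanish at $r=0$ and have positive leading coefficients. They can thus be written as $\psi_1(r)^{n_1}$ and $\psi_2(r)^{n_2}$, where $n_1,n_2$ are positive integers and $\psi_1,\psi_2$ are analytic at $0$ with $\psi_\nu(0)=0<\psi_\nu'(0)$.

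Since $r_j/r_i\to1$, the equality $\psi_1(r_i)^{n_1}=\psi_2(r_j)^{\omega n_2}$ forces $n_1=\omega n_2$. Therefore
$$r_j-r_i=\psi_2^{-1}(\psi_1(r_i))-r_i.$$
The right side is a convergent power series in $r_i$. It is either zero or asymptotic to a nonzero multiple of an integer power of $r_i$. This contradicts (3.7), because $a_i\ne a_j$ and $N/3$ is not an integer. The claim follows.

If $l<k$, then $h(i)=h(j)$ for some $i\ne j$. By (3.6), the choice $P=Q=W_{h(i)}$, $\omega=1$ contradicts the claim. This proves (ii).

Under the assumption in (iii), each $c_h(s)$ is the maximum of finitely many power functions. So $c_h(s)=\beta_hs^{\omega_h}$ for small $s$, with $\beta_h,\omega_h>0$. The choice $P=W_{h(1)}/\beta_{h(1)}$, $Q=W_{h(2)}/\beta_{h(2)}$, $\omega=\omega_{h(1)}/\omega_{h(2)}$ contradicts the claim. This proves (iii). ◁

The proof of (ii) uses only the existence of arbitrarily small invariant sets of the form $\{W\le c\}$ with $c$ a positive vector. It therefore applies to nonsmooth components of class $\mathcal A$ as well. It also applies to classical vector Lyapunov functions [6,13] satisfying (V1) and $\dot W\le F(W)$ with $F$ quasi-monotone, provided that there are arbitrarily small positive vectors $c$ with $F(c)<0$. Indeed, $W\le c$ and $W_i=c_i$ then give $\dot W_i\le F_i(c)<0$.

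## 4. Application to Large Scale Systems

The simple criteria of [12] use $n$ components for $n$ states. The next result shows that exponentially many components can be needed when the degree of the system is fixed.

**Theorem 4.1:** *There is an absolute constant $C$ with the following property. For every $k\ge2$ there is a system (2.1) without disturbances, with $n\le8\log_2k+C$, with $f$ quadratic and with $g$ of degree five, such that:*

**(i)** *it has a global VRCLF with $k+1$ polynomial components and a polynomial feedback;*

**(ii)** *every local VRCLF with components of class $\mathcal A$ has at least $k$ components.*

We embed (3.1) as an attracting invariant surface by making monomials into state variables. The device of adding damping terms that vanish on such a surface is borrowed from dissipative quadratization [8].

**Proof:** *Construction.* Put $\Lambda:=r^2(-q\mu p+\mathrm i\Theta)$. This is a polynomial without constant term in $z,\bar z,z^q,\bar z^q$, whose degree in these four quantities is bounded independently of $q$. Moreover,

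$$r^2\phi=\tfrac14\big|z^{12q+1}-z^{11q+1}\bar z^{q}\big|^2+\big|z^{N+1}\big|^2.\tag{4.1}$$

Choose a list of monomials $Z_{-1}=\bar z$, $Z_0=z$, $Z_1,\dots,Z_L$ that contains the monomials of $\Lambda$ and the three monomials in (4.1), and in which
$$Z_h=Z_{i(h)}Z_{j(h)},\qquad i(h),j(h)<h,\qquad h=1,\dots,L.$$
Binary powering produces $z^q$ and $\bar z^q$ in at most $4\log_2q$ steps, and a bounded number of further steps produces the rest. We may thus take $n:=2L+2\le8\log_2k+C$. Write $Z_h=z^{\alpha_h}\bar z^{\beta_h}$.

The state is $\xi=(\xi_0,\dots,\xi_L)\in\mathbb C^{L+1}=\mathbb R^n$. Put $z:=\xi_0$, $\xi_{-1}:=\bar\xi_0$, and
$$e_{-1}=e_0:=0,\qquad e_h:=\xi_h-\xi_{i(h)}\xi_{j(h)}\quad(h\geq1),\qquad e:=(e_1,\dots,e_L).$$
The map $\xi\mapsto(z,e)$ is a triangular polynomial change of coordinates.

Let $\hat\Lambda(\xi)$ be the linear function obtained from $\Lambda$ by replacing each monomial $Z_h$ by $\xi_h$. Let $\hat\phi(\xi)$ be obtained by making the same replacement in the right side of (4.1) and adding $|e|^2$. Then $\hat\phi$ has degree four and is positive for $\xi\ne0$. With $\Omega:=\hat\Lambda+\hat\phi u$, the system is

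$$\dot\xi_h=(\alpha_h\Omega+\beta_h\bar\Omega)\,\xi_h-e_h,\qquad h=0,\dots,L.\tag{4.2}$$

It has the stated degrees. The exponents $\alpha_h,\beta_h$ add when monomials are multiplied, so

$$\dot e_h=(\alpha_h\Omega+\beta_h\bar\Omega)\,e_h-e_h+\xi_{j(h)}e_{i(h)}+\xi_{i(h)}e_{j(h)}.\tag{4.3}$$

*Lower bound.* The surface $e=0$ is the image of the polynomial map $\Phi(z):=(Z_0,\dots,Z_L)$. By (4.3) it is invariant for every input, and on it the equation $\dot z=\Omega z$ is (3.1). If $W_1,\dots,W_l$ is a local VRCLF for (4.2) with feedback $\kappa$, then the functions $W_i\circ\Phi$ form a local VRCLF for (3.1), with the same gains and with feedback $\kappa\circ\Phi$. Composition with $\Phi$ preserves the class $\mathcal A$. So (ii) follows from Theorem 3.1(ii).

*Upper bound.* Take $V_j(z)$ and $\sigma_j$ from (3.2) for $j\le k$, together with
$$V_{k+1}:=|e|^2,\qquad\sigma_{k+1}(s):=s^{6N+10}.$$
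Condition (V1) holds. First let $u=-Mr^2$ with $M$ as in Lemma 3.2, and let $\xi\neq0$ be small.

If $k+1$ is active, then $e\ne0$, and (4.3) gives $\dot V_{k+1}\le(-2+O(|\xi|))|e|^2<0$.

If $j\le k$ is active, put $s:=\sigma_j^{-1}(V_j(z))>0$. Then $z\ne0$ and $s^6\le V_j(z)\le3r^{6q}$, so $s\le r$ and $|e|\le r^{3N+5}$. The derivative $\dot V_j$ is a polynomial in $(z,e)$ that equals the planar derivative when $e=0$. Also, $j$ is active for the planar family. Lemma 3.2 gives $\dot V_j\le-r^{3N+4}+O(|e|)<0$.

Thus the active components decrease on some punctured ball $0<|\xi|\le\varepsilon$.

At every $\xi\ne0$, an active component satisfies $L_gV_i>0$, because
$$L_gV_j=\hat\phi\,r\,\partial_rV_j\quad(j\le k),\qquad L_gV_{k+1}=2\hat\phi\sum_h(\alpha_h+\beta_h)|e_h|^2.$$
On the closed semialgebraic set where $|\xi|\ge\varepsilon$ and $i$ is active, the ratio $L_fV_i/L_gV_i$ is continuous and semialgebraic. Such a function is bounded by a polynomial [7, Proposition 2.6.2]. So there are $M'>0$ and an integer $\nu\ge1$ such that, for every $i$, the ratio is less than $M'|\xi|^{2\nu}$ on that set.

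Lowering $u$ lowers the derivative of every active component. Hence the feedback $u=-Mr^2-M'|\xi|^{2\nu}$ satisfies the hypothesis of Lemma 2.2, and (i) follows. ◁

## 5. Systems with Disturbances

When disturbances are present, the number of analytic components can be large even though the dimension and the degree are fixed. Let $x=(y,w)\in\mathbb R\times\mathbb R^2$, and let the disturbance $d=(\alpha,v)$ range over $D=[0,1]\times\{v\in\mathbb R^2:|v|\le1\}$. For a parameter $\lambda\in(0,1]$, consider

$$\begin{aligned}\dot y&=-\alpha y+(1-\alpha)\lambda\,v^\top w+|x|^2y\,u,\\ \dot w&=\alpha y\,v-(1-\alpha)w+|x|^2w\,u.\end{aligned}\tag{5.1}$$

The disturbance can convert $y$ into $w$ without loss, in any direction, and can convert it back with efficiency $\lambda$. The feedback $u=-|x|^2$ makes the origin robustly globally asymptotically stable for every $\lambda\in(0,1]$. Indeed, the upper right derivative of $|y|+|w|$ is then at most $-|x|^4(|y|+|w|)$.

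**Theorem 5.1:** *The following statements hold for system (5.1).*

**(i)** *If $k\geq4$ is even and $\lambda\le\cos(\pi/k)$, there is a global VRCLF with $k$ quadratic components.*

**(ii)** *If a local VRCLF has $l$ components, all analytic at the origin, then $l\arccos\lambda\ge\pi$.*

*Hence the least number of analytic components is exactly $k$ when $\lambda=\cos(\pi/k)$ and $k\ge4$ is even. When $\lambda=1$, no finite number suffices.*

The proof of (ii) passes to a marginally stable limit, as in the compactness arguments of [15,16].

**Proof:** (i) Let $b_1,\dots,b_k$ be equally spaced unit vectors in $\mathbb R^2$. Put $H_j:=y+b_j^\top w$, $V_j:=H_j^2$ and $\sigma_j(s):=s^2$, and take $u=-|x|^2$. Then $\max_jb_j^\top w\ge\lambda|w|$. Since $k$ is even,
$$\max_j|H_j|=|y|+\max_jb_j^\top w,$$
and so (V1) holds.

Let $j$ be active at $x\ne0$. The closed loop is odd in $x$, so we may assume that $H_j(x)>0$. Then $y\ge0$ and $b_j^\top w\ge\lambda|w|$. For every disturbance,
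$$\frac{dH_j}{dt}=-\alpha y(1-b_j^\top v)+(1-\alpha)(\lambda v^\top w-b_j^\top w)-|x|^4H_j\le-|x|^4H_j<0.$$
Lemma 2.2 now gives (i).

(ii) Let $V_1,\dots,V_l$ be such a VRCLF. Take its sets (2.3) and put $\tau_s:=\max\{|x|:x\in S_s\}$. Along a sequence $s\to0$, the sets $S_s/\tau_s$ converge in the Hausdorff metric to a compact set $S$ that contains a unit vector.

In the variable $x/\tau_s$, the input term of the closed loop is $O(\tau_s^2)$ on bounded sets. Hence $S$ is forward invariant for the linear system obtained from (5.1) with $u=0$ and any constant $d$. For $\alpha=0$ and $\alpha=1$, the solutions from $(y,w)$ are, respectively,

$$\big(y+\lambda(1-e^{-t})v^\top w,\ e^{-t}w\big)\qquad\text{and}\qquad\big(e^{-t}y,\ w+(1-e^{-t})y\,v\big).\tag{5.2}$$

Letting $t\to\infty$ in the first family shows that $S$ contains a point $(y_0,0)$ with $y_0\ne0$. The second family, started at that point, shows that $S$ has interior points.

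Components that vanish identically near the origin play no role in what follows. For each other component, let $P_i\ge0$ be its lowest nonzero homogeneous Taylor term, of degree $n_i\ge1$. Then $\tau_s^{-n_i}V_i(\tau_sx)\to P_i(x)$, uniformly on compact sets. Passing to a subsequence, we may assume that $\tau_s^{-n_i}c_i(s)\to\beta_i\in[0,\infty]$. Then $P_i\le\beta_i$ on $S$. Since $S$ has interior points, $\beta_i>0$. Put
$$U_i:=(P_i/\beta_i)^{1/n_i},\qquad U:=\max_iU_i,$$
with $U_i:=0$ if $\beta_i=\infty$.

We have $S\subset\{U\le1\}$. If $U(x)<1$, then $\tau_sx\in S_s$ far enough along the sequence, so $x\in S$. Since $U$ is positively homogeneous of degree one and $S$ is closed, $S=\{U\le1\}$. Consequently $U$ is continuous, positive definite, and non-increasing along the solutions (5.2). Multiply all the $U_i$ by one constant so that $U(1,0)=1$.

Let $w\ne0$ and $v=w/|w|$. The first solution in (5.2), started at $(1,w)$, tends to $(1+\lambda|w|,0)$. The second, started at $(1+|w|,0)$, passes through $(1,w)$. Therefore

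$$1+\lambda|w|\le U(1,w)\le1+|w|.\tag{5.3}$$

Only the functions $U_i$ with $U_i(1,0)=1$ matter near $(1,0)$, and they are smooth there. Let $b_i$ be their gradients with respect to $w$ at that point. By (5.3), $\lambda\le\max_ib_i^\top v\le1$ for every unit vector $v$. Thus $|b_i|\le1$, and the arcs $\{v:b_i^\top v\ge\lambda\}$ cover the unit circle. There are at most $l$ such arcs, each of length at most $2\arccos\lambda$. This proves (ii). ◁

## 6. Concluding Remarks

Within the polynomial and analytic classes, each additional component of a VRCLF certifies systems that fewer components cannot, already in the plane. Nonlinear gains are indispensable for some of these systems. The flexibility attributed to vector Lyapunov functions in [12] is therefore real. It also limits any converse theorem with such components: no bound in terms of the dimension is possible, and a bound for systems of degree five must grow at least exponentially. With disturbances, there is no bound on the number of analytic components at all.

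The following questions are not settled here:

i) whether, in the absence of disturbances, the least number of polynomial components, when finite, is bounded in terms of the dimension and the degree;

ii) whether a number linear in the degree is the worst case in the plane;

iii) whether similar lower bounds hold for systems with $g(0)\ne0$.

## References

[1] A. A. Ahmadi and B. El Khadir, "A globally asymptotically stable polynomial vector field with rational coefficients and no local polynomial Lyapunov function", *Systems & Control Letters*, 121, 2018, 50–53.

[2] A. A. Ahmadi and B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields", *IEEE Transactions on Automatic Control*, 65, 2020, 325–332.

[3] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems", arXiv:1504.03761.

[4] A. A. Ahmadi, M. Krstic and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function", *Proceedings of the 50th IEEE Conference on Decision and Control*, 2011, 7579–7580.

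[5] A. Bacciotti and L. Rosier, *Liapunov Functions and Stability in Control Theory*, 2nd edition, Springer, 2005.

[6] R. Bellman, "Vector Lyapunov functions", *SIAM Journal on Control*, 1, 1962, 32–34.

[7] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[8] Y. Cai and G. Pogudin, "Dissipative quadratizations of polynomial ODE systems", *Proceedings of TACAS*, 2024.

[9] S. Dashkovskiy, B. S. Rüffer and F. R. Wirth, "Small gain theorems for large scale systems and construction of ISS Lyapunov functions", *SIAM Journal on Control and Optimization*, 48, 2010, 4089–4118.

[10] M. V. Gasanov, "Converse Lyapunov theorems for planar singularities and two oscillatory modes", arXiv:2612.28914.

[11] I. Karafyllis and Z.-P. Jiang, "A vector small-gain theorem for general nonlinear control systems", arXiv:0904.0755.

[12] I. Karafyllis and Z.-P. Jiang, "Global stabilization of nonlinear systems based on vector control Lyapunov functions", arXiv:1201.2478.

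[13] V. Lakshmikantham, V. M. Matrosov and S. Sivasundaram, *Vector Lyapunov Functions and Stability Analysis of Nonlinear Systems*, Kluwer, 1991.

[14] J. Liu and M. Fitzsimmons, "A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function", arXiv:2607.16171.

[15] P. Mason, U. Boscain and Y. Chitour, "Common polynomial Lyapunov functions for linear switched systems", *SIAM Journal on Control and Optimization*, 45, 2006, 226–245.

[16] P. Mason, Y. Chitour and M. Sigalotti, "On universal classes of Lyapunov functions for linear switched systems", arXiv:2208.09179.

[17] R. Moussu, "Une démonstration géométrique d'un théorème de Lyapunov–Poincaré", *Astérisque*, 98–99, 1982, 216–223.

[18] Y. Zhao, T. Zhao and T. Gan, "Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity", arXiv:2612.03890.

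# Appendix

**Proof of Lemma 2.2:** Put $U_i:=\sigma_i^{-1}\circ V_i$ and $U:=\max_iU_i$. Since $U$ is radially unbounded, the set
$$B:=\{(U(x),U_i(x)):\ x\in\mathbb R^n,\ 1\le i\le l,\ \dot V_i(x)\ge0\}$$
is closed. By hypothesis, it meets the diagonal only at $(0,0)$.

Let $\chi(s):=s-\frac12\operatorname{dist}((s,s),B)$. The distance is $\sqrt2$-Lipschitz in $s$, vanishes at $s=0$, and is positive for $s>0$. So $\chi\in\mathcal K_\infty$ and $\chi(s)<s$ for $s>0$. If $x\ne0$ and $U_i(x)\ge\chi(U(x))$, then $(U(x),U_i(x))\notin B$, and so $\dot V_i(x)<0$.

Define $\gamma_{i,j}:=\sigma_i\circ\chi\circ\sigma_j^{-1}$ for $i\ne j$. A composition around a cycle is conjugate to an iterate of $\chi$, which gives (V2). The premise of (2.2) is equivalent to $U_i\ge\chi(U)$. For $0<s_1<s_2$, the set where this premise holds and $s_1\le V_i\le s_2$ is compact and omits the origin. So $-\dot V_i$ has a positive lower bound on it. It follows that (2.2) holds everywhere for some continuous positive definite $\rho$. ◁

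**Proof of Lemma 2.3:** We have $c_i(s)>0$, and $c_i(s)\to0$ as $s\to0$. With (V1), this gives the first assertion.

Next, $\gamma_{i,j}(c_j(s))\le c_i(s)$ for $i\neq j$. To see this, take the chain of gains that realizes $c_j(s)$ and prefix it by $\gamma_{i,j}$. If the index $i$ did not occur in the chain, the result is one of the numbers defining $c_i(s)$. If it did occur, the new chain begins with a cycle through $i$. By (V2), deleting that cycle does not decrease the value, and what remains is again one of the numbers defining $c_i(s)$.

Let $s$ be so small that (2.2) holds on $S_s$. If $x\in S_s$ and $V_i(x)=c_i(s)$, then the premise of (2.2) holds at $x$. Hence $\dot V_i<0$ on a neighborhood of $x$. No solution can therefore leave $S_s$. ◁

**Proof of Lemma 3.2:** Constants in this proof depend only on $k$. Put $b_j:=A-a_j\in[-1,1]$. By (3.3) and the identity $6m^5+8a_jm^7=\mu-8b_jm^7$,

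$$\dot V_j=r^2\big(E_j+u\,\phi\,r\,\partial_rV_j\big),\tag{A.1}$$

where

$$E_j:=-8qN\,b_jm^7Rp+\tfrac12qN\,b_j^4R\mu p+2b_j^3R\,\Theta\sin2\theta.\tag{A.2}$$

From (3.2) we also have $r\,\partial_rV_j\ge m^6+R$. The feedback gives $u\phi=-M(R\delta^2+r^2R^2)$.

*Step 1.* Let $\Delta:=\min_{i\ne j}|a_i-a_j|\in(0,1]$. We show that there is $r_0\in(0,1]$ such that

$$|b_j|\le4\delta/\Delta\qquad\text{whenever }0<r\le r_0\text{ and }j\text{ is active}.\tag{A.3}$$

Let $\theta_*$ be a multiple of $\pi/q$ nearest to $\theta$, and let $h$ be the index with $a_h=\cos^2\theta_*$. Then
$$|b_h|\le|\theta-\theta_*|\le\frac{\pi}{2q}\,\delta\le\delta.$$
Put $s:=\sigma_j^{-1}(V_j)$. Since $j$ is active, $V_h\le\sigma_h(s)$. For every $i$ we have $V_i-\sigma_i(|m|)=R(1-b_i^4/2)$. Taking $i=j$ gives $s\ge|m|$ and $s^6-m^6\le R$. Subtracting the case $i=j$ from the case $i=h$ gives
$$\tfrac12R\,(b_j^4-b_h^4)\le(a_h-a_j)(s^8-m^8)\le\tfrac43s^2(s^6-m^6)\le\tfrac43s^2R.$$
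Thus $b_j^4\le b_h^4+3s^2$.

Choose $r_0$ so small that $3s^2<(3\Delta/4)^4-(\Delta/4)^4$ for $r\le r_0$. If $\delta\le\Delta/4$, then $|b_h|\le\Delta/4$ and $|b_j|<3\Delta/4$. Hence $|a_j-a_h|<\Delta$, so $j=h$ and $|b_j|\le\delta$. If $\delta>\Delta/4$, then (A.3) follows from $|b_j|\le1$.

*Step 2.* Let $0<r\le r_0$ and let $j$ be active. By (A.3), $|b_jp|\le(4/\Delta)\,\delta r^q=(4/\Delta)|m|$. Since $r\le1$, we also have
$$m^2\le\delta^2,\qquad|\mu m|\le14m^6,\qquad\Theta\le N(m^6+R).$$
Applying these bounds to the three terms of (A.2) gives $|E_j|\le C_1R\delta^2(m^6+R)$. For $M\ge\max(C_1,1)$, (A.1) yields
$$\dot V_j\le-r^4R^2(m^6+R)\le-r^{3N+4}.$$

*Step 3.* Let $r\ge r_0$. Each term of (A.2) is bounded by a constant times $r^{2N}$, so $|E_j|\le C_2r^{3N+2}$. On the other hand, $u\phi\,r\,\partial_rV_j\le-Mr^{3N+2}$. For $M\ge C_2+1$ we again obtain $\dot V_j\le-r^{3N+4}$. ◁

**Proof of Lemma 3.3:** For $0<\tau<1$ put
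$$\beta:=1-\frac{2+(2+\tau)q}{N}+\frac{2+\tau}{6}.$$
As $\tau\to1$, this tends to $\frac32-\frac{3q+2}{24q+2}$, which exceeds $\frac43$ because $q\ge2$. Fix $\tau$ so that $\frac43<\beta<\frac32$. We have $r\le G^{1/N}$ and $|m|\le G^{1/6}$. Hence, for $G\le1$ and $\delta>0$,

$$\phi=r^{N-2-(2+\tau)q}\,|m|^{2+\tau}\,\delta^{-\tau}+R^2\le2G^\beta\delta^{-\tau}.\tag{A.4}$$

The function $\delta^{-\tau}=|\sin q\theta|^{-\tau}$ is integrable over a turn.

The feedback is bounded near the origin, and $m^8\le G^{4/3}$. So (3.4) and (A.4) give, near the origin and for almost every $\theta$,
$$\Big|\frac{d}{d\theta}\,G^{-1/3}\Big|\le C\delta^{-\tau}.$$
Let $G_0=r^N$ be the initial value of $G$. During one turn, $G^{-1/3}$ changes by a bounded amount. For small $G_0$ the solution therefore stays in the compact set $\{G_0/2\le G\le2G_0\}$, on which $\dot\theta>0$, and it completes the turn. Moreover, $G/G_0\to1$ uniformly over the turn as $G_0\to0$. By (A.4), the input contributes $O(G_0^\beta)=o(G_0^{4/3})$ to the change of $G$.

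Now fix an angle with $\delta>0$. At that angle $R=(|m|/\delta)^{N/q}=o(G)$, because $N/q>6$. Also $Am^8=o(G)$. Hence $m^6/G\to1$, and so $m^8/G_0^{4/3}\to1$. The last ratio is bounded uniformly over the turn.

Integrate (3.4) from the ray $\theta_i$ to the ray $\theta_j$ and apply dominated convergence. Since $G=R$ on both rays, we obtain
$$\tilde r^N-r^N=\big(a_j-a_i+o(1)\big)\,r^{4N/3}.$$
Taking $N$-th roots gives (3.5). ◁
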